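\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\Exp}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\neigh}{\mathcal{N}}
\newcommand{\xave}{x_{\textup{ave}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\uv}{\mathbf{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{The error of broadcast gossip averaging and the error of a random poll: a comparison in the convex order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

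\begin{abstract}
Broadcast gossip estimates an average by one-way messages, at the price of a random error. This paper compares the law of that error with sums of independent variables, for data of any dimension and for all convex losses at once. Fix the mixing parameter in $(0,1)$. On every balanced network with $N$ nodes and maximum degree $d$, the expected loss is at most that of an exponentially weighted random poll with a mean number of respondents of order $N/d$. On every connected symmetric network, the expected loss at consensus is at least that of a multiple of the average of the centered data with independent random signs. The multiple depends only on $d$ and on the mixing parameter. Hence, on connected symmetric networks of bounded degree, the data alone determine the mean error up to constants, in every $\ell^p$ or Schatten norm with $p<\infty$. For i.i.d.\ data on strongly connected regular networks, the error lies between two polls which both have size of order $N/d$.
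\end{abstract}

\section{Introduction}
Many estimation tasks over networks reduce to averaging. The object to be averaged is seldom a single number: it may be a histogram, a covariance matrix or a loss function, and the error is then measured in a norm suited to the task. When such an average is computed from independent samples, the theory of sums of independent variables gives its accuracy. When it is computed by gossip, the data are combined with random weights which depend on each other and on the whole network, and that theory does not apply.

This paper studies the Broadcast Gossip Algorithm (BGA), in which a random node sends its state and its neighbors move a fraction $q$ of the way towards it. Fagnani and Frasca~\cite{FF} observed that on balanced graphs the average of the states is a martingale. They bounded its mean square deviation on symmetric graphs, and they asked when the BGA estimates as well as a centralized method. We answer this question for all convex losses simultaneously, by replacing the network with independent weights.

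\subsection{Contribution}
Let $N$ be the number of nodes, $d$ the maximum degree and $q\in(0,1)$. Let $Y_v\in\R^k$ be the datum of node $v$ minus the average of the data. Write $X\preceq X'$ if $\Exp f(X)\le\Exp f(X')$ for every convex $f$. Our main result is that, on every connected symmetric graph and for all data, the consensus value $x^*$ satisfies
\begin{equation}\label{eq:main}
\frac{q^2}{204\,d^4}\cdot\frac1N\sum_{v}\eps_vY_v\ \preceq\ x^*-\xave(0)\ \preceq\ \frac1N\sum_v\zeta_vY_v .
\end{equation}
Here the $\eps_v$ are independent random signs. The $\zeta_v$ are explicit i.i.d.\ weights, with mean $1$ and variance $18qd/\min\{1-q,\frac12\}$. Neither side involves the dimension, the spectral gap, or the positions of the data in the network.

The upper bound (Theorem~\ref{th:upper}) holds at all times and on all balanced directed graphs, even if the graph changes in response to the states. Its right-hand side is the error of a weighted poll of mean size $n=\min\{1-q,\frac12\}N/(9qd)$. Under the same assumptions, we deduce an error bound for every norm and a matrix Bernstein inequality, both uniform in time.

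The lower bound (Theorem~\ref{th:lower}) is meant for bounded degrees. There it shows that no connected symmetric topology beats independent sampling by more than a constant factor, for any data. For i.i.d.\ data on strongly connected regular graphs and fixed $q$, we obtain the correct dependence on $d$ on both sides (Theorem~\ref{th:iid}).

\subsection{Related works}
The BGA was analyzed in~\cite{FZ,AYSS}. For scalar data on symmetric graphs, \cite{FF} gives a mean square error $O(d^2/(N\lambda_1))$, where $\lambda_1$ is the spectral gap. The closest earlier result is by Frasca and Hendrickx~\cite{FH}, who removed the spectral gap. On balanced graphs they bound the mean square error by $\frac{q}{1-q}\frac dN$ times the variance of the data. Their constant is better than ours for the square loss, and their proof by a quadratic supermartingale is the model for our upper bound. Two-sided variance estimates for dynamics in which one node updates at a time appear in~\cite{Ber,EPP}. All these estimates concern second moments, and so they say little about non-Euclidean norms in high dimension. The distribution of the consensus value is mentioned as an open question in~\cite{FH,PTJ}.

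The use of the convex order to compare sampling schemes goes back to Hoeffding~\cite{Hoe}. Exponential weights are those of Rubin's Bayesian bootstrap~\cite{Rub}. Van Handel~\cite{vH}, building on work of Liu, showed that subgaussian vectors are dominated in the convex order by a constant times a Gaussian vector. That theorem does not give the right scale here, because the gossip weights can have exponential tails (Section~\ref{sec:examples}). In the lower bound we let the update matrices act on row vectors. This duality is classical~\cite{LS} and is also used in~\cite{Ber,EPP}.

\section{Problem statement}
Let $\G$ be a directed graph without loops on a set $\V$ of $N\ge2$ nodes. Let $\neigh_v$ be the set of nodes which hear $v$, and let $d=\max_v|\neigh_v|\ge1$. The graph is \emph{balanced} if each node has equal in-degree and out-degree. It is \emph{symmetric} if $u\in\neigh_v$ implies $v\in\neigh_u$.

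Node $v$ starts from a state $x_v(0)\in\R^k$, which is deterministic except in Section~\ref{sec:iid}. At each step of the BGA, a sender $v$ is drawn uniformly and independently of the past. Every $u\in\neigh_v$ then replaces $x_u$ by $(1-q)x_u+qx_v$, where $q\in(0,1)$. If $\G$ is strongly connected, all states converge almost surely to a common limit $x^*$~\cite[Corollary~3.2]{FZ}. We put
\[
\xave(t)=\frac1N\sum_vx_v(t),\qquad Y_v=x_v(0)-\xave(0).
\]
The upper bound holds for a wider class of algorithms.

\begin{definition}
Let $(\F_t)$ be a filtration. A \emph{balanced broadcast scheme} with parameters $(q,d)$ is a process
\[
x_u(t+1)=x_u(t)+q_u(t)\big(x_{v(t)}(t)-x_u(t)\big),\qquad u\in\V,
\]
in which the sender $v(t)$ and the gains $q_u(t)\in[0,q]$ are $\F_{t+1}$-measurable, $\sum_uq_u(t)\le qd$, and
\begin{equation}\label{eq:balance}
\Exp\Big[\sum_uq_u(t)(\phi_{v(t)}-\phi_u)\,\Big|\,\F_t\Big]=0\qquad\text{for all }\phi\in\R^\V .
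\end{equation}
\end{definition}

The BGA on a balanced graph is such a scheme. By~\eqref{eq:balance}, $\xave(t)$ is a bounded martingale, so it has a limit $\xave(\infty)$. This limit equals $x^*$ whenever consensus is reached.

For integrable random vectors, $X\preceq X'$ means that $\Exp f(X)\le\Exp f(X')$ for every real convex function $f$. By monotone convergence, it suffices to check Lipschitz $f$. The order is preserved by adding an independent vector and by applying an independent random linear map. We shall often use the following consequence of Jensen's inequality.
\begin{itemize}
\item[(C)] If $X'$ is centered and independent of $X$, then $s\mapsto\Exp f(X+sX')$ is convex and nondecreasing on $[0,\infty)$.
\end{itemize}

We now define the poll. Set $\bar q=\max\{q,\frac12\}$, and fix
\begin{equation}\label{eq:gamma}
\gamma\ge\frac{9qd}{1-\bar q},\qquad n=\frac N\gamma .
\end{equation}
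Unless stated otherwise, we take equality in~\eqref{eq:gamma}. Let $K$ be Poisson with mean $n$, let $V_1,V_2,\dots$ be uniform on $\V$, and let $\xi_1,\xi_2,\dots$ be exponential with mean $1$, all independent. Put $\zeta_v=\gamma\sum_{j\le K:\,V_j=v}\xi_j$. The weights $\zeta_v$ are i.i.d., with mean $1$ and variance $2\gamma$. The \emph{error of the poll} is
\[
Z=\frac1n\sum_{j=1}^K\xi_jY_{V_j}=\frac1N\sum_v\zeta_vY_v .
\]
Our goal is to compare $\xave(t)-\xave(0)$ with $Z$ and with similar sums of independent terms.

\section{Analysis}
\subsection{The quadratic case}
For scalar states we have
\[
\Exp\Big(\frac1N\sum_v\zeta_vx_v\Big)^2=\xave^2+\frac{2\gamma}{N^2}\sum_vx_v^2 .
\]
Up to constants, this is the supermartingale of~\cite{FH}. One may therefore hope that the expected loss of a poll of the \emph{current} states is a supermartingale for every convex loss.

A broadcast has two opposite effects on this quantity. It replaces the state of a respondent by a mixture, which lowers the loss. It also moves several respondents together, which can raise the loss. We shall pay for the second effect with the first, by merging two respondents into one. This calls for weights such that the sum of two of them is not much more likely to take a given value than a single one. We work with such weights first, and pass to exponential weights at the end.

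\subsection{The poll as a supermartingale}
Let $W$ be the number of leaves of a random binary tree in which each vertex has two children with probability $1/9$, and none otherwise. Let $\nu$ be the law of $W$.

\begin{lemma}\label{lem:nu}
We have $\nu*\nu\le9\nu$, $\Exp W=8/7$, and $\frac78W\preceq\xi_1$.
\end{lemma}
\begin{proof}
Splitting at the root gives $\nu=\frac89\delta_1+\frac19\nu*\nu$, hence the first claim. Moreover $\nu_j=C_{j-1}(\frac19)^{j-1}(\frac89)^j$, where $C_j$ is the $j$-th Catalan number, so $\nu_{j+1}\le\frac{32}{81}\nu_j$. Thus all moments are finite, and the recursion gives $\Exp W=8/7$.

Since the means agree, the last claim amounts to $\Exp(W-t)_+\le\frac87e^{-7t/8}$ for all $t\ge0$~\cite[Theorem~3.A.1]{SS}. For $t\le1$, the left side is $\frac87-t$ and the inequality holds. For $t\in[j,j+1]$ with $j\ge1$,
\[
\Exp(W-t)_+\le\Big(\frac{32}{81}\Big)^{j-1}\Exp(W-1)=\frac17\Big(\frac{32}{81}\Big)^{j-1}\le\frac87e^{-7(j+1)/8},
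\]
because $\frac{32}{81}<e^{-7/8}$ and $\frac18<e^{-7/4}$.
\end{proof}

We recall Mecke's formula~\cite[Theorems~4.1 and~4.4]{LP}. If $\Pi=\sum_i\delta_{a_i}$ is a Poisson process of finite intensity $\mu$ on a countable set, and $F$ is nonnegative or integrable, then
\begin{align*}
\Exp\sum_iF(a_i,\Pi-\delta_{a_i})&=\sum_a\mu_a\,\Exp F(a,\Pi),\\
\Exp\sum_{i\ne j}F(a_i,a_j,\Pi-\delta_{a_i}-\delta_{a_j})&=\sum_{a,a'}\mu_a\mu_{a'}\,\Exp F(a,a',\Pi).
\end{align*}
The next lemma is the key step. It says that moving all respondents together by a fraction $\bar q$ costs no more than moving them one at a time, all the way, at rate $\bar q$.

\begin{lemma}\label{lem:merge}
Let $\Pi=\sum_i\delta_{(W_i,U_i)}$ be a Poisson process on $\{1,2,\dots\}\times\V$ with intensity $\nu_j\lambda_u$. Assume that $\Lambda=\sum_u\lambda_u$ satisfies $9\bar q\Lambda\le1-\bar q$. Let $x_u,y\in\R^k$, and put $S=\sum_iW_ix_{U_i}$ and $D_i=W_i(y-x_{U_i})$. Then, for every Lipschitz convex $g$,
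\[
\Exp\Big[g\Big(S+\bar q\sum_iD_i\Big)-g(S)\Big]\le\bar q\,\Exp\sum_i\big[g(S+D_i)-g(S)\big].
\]
\end{lemma}
\begin{proof}
Add to $\V$ an element $*$, with $x_*=y$. For a nonnegative vector $w$ on $\V\cup\{*\}$ with sum $s>0$, define
\[
h(w)=\sum_u\frac{w_u}s\,g(sx_u)-g\Big(\sum_uw_ux_u\Big).
\]
On each simplex $\{\sum_uw_u=s\}$, the function $h$ is concave and nonnegative, and it vanishes at the vertices. Let $w,w'$ belong to the same simplex. Then
\begin{equation}\label{eq:harnack}
w'\ge(1-\bar q)w\quad\Longrightarrow\quad h(w')\ge(1-\bar q)h(w),
\end{equation}
because $w'=(1-\bar q)w+\bar qw''$ for some $w''$ in that simplex.

Suppose that $\Pi$ has $J\ge1$ atoms, of total weight $s=s(\Pi)=\sum_iW_i$. Denoting unit vectors by $\uv_u$, put
\[
w=\sum_iW_i\uv_{U_i},\qquad w^+=(1-\bar q)w+\bar qs\,\uv_*,\qquad w^i=w+W_i(\uv_*-\uv_{U_i}).
\]
Let $H(\Pi)=h(w^+)$, and let $H=0$ on the empty configuration. Since $w^+-w=\bar q\sum_i(w^i-w)$, the linear part of $h$ cancels in the following identity:
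\begin{multline*}
g\Big(S+\bar q\sum_iD_i\Big)-g(S)-\bar q\sum_i\big[g(S+D_i)-g(S)\big]\\
=-H(\Pi)-(\bar qJ-1)h(w)+\bar q\sum_ih(w^i).
\end{multline*}
If $J=1$, then $h(w)=h(w^1)=0$. If $J\ge2$, then $\bar qJ\ge1$. It is therefore enough to prove that
\begin{equation}\label{eq:goal}
\bar q\,\Exp\Big[\one_{J\ge2}\sum_ih(w^i)\Big]\le\Exp H(\Pi).
\end{equation}

For $i\ne j$, let $\Pi^{ij}$ be obtained by deleting atom $i$ and adding its weight to atom $j$. This preserves $s$. The vector $w^+$ of $\Pi^{ij}$ is at least $(1-\bar q)w^i$ in every coordinate; for the coordinate $*$, this reads $\bar qs\ge(1-\bar q)W_i$. By~\eqref{eq:harnack},
\[
(1-\bar q)h(w^i)\le H(\Pi^{ij}).
\]
We average over $j\ne i$ with the probabilities $W_j/(s-W_i)$, which are at most $(W_i+W_j)/s$. Using both forms of Mecke's formula and Lemma~\ref{lem:nu}, we get
\begin{align*}
(1-\bar q)\,\Exp\Big[\one_{J\ge2}\sum_ih(w^i)\Big]
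&\le\Exp\sum_{i\ne j}\frac{W_i+W_j}{s}H(\Pi^{ij})\\
&=\Lambda\sum_{l,u}(\nu*\nu)_l\lambda_u\,\Exp\Big[\frac l{s(\Pi)+l}H(\Pi+\delta_{(l,u)})\Big]\\
&\le9\Lambda\,\Exp\sum_i\frac{W_i}sH(\Pi)=9\Lambda\,\Exp H(\Pi).
\end{align*}
The assumption on $\Lambda$ now gives~\eqref{eq:goal}.
\end{proof}

Let $\sum_i\delta_{(W_i,U_i)}$ now be a Poisson process with intensity $\nu_j/\gamma$ at every pair $(j,u)$. For deterministic states $x=(x_u)_{u\in\V}$, put
\[
S(x)=c\sum_iW_ix_{U_i},\qquad c=\frac7{8n}.
\]
The mean of $S(x)$ is the average of the $x_u$.

\begin{proposition}\label{prop:super}
Let $f$ be Lipschitz and convex, and let $\Phi(x)=\Exp f(S(x))$. Along any balanced broadcast scheme, $\Phi(x(t))$ is a supermartingale.
\end{proposition}
\begin{proof}
Fix the states $x$, the sender $v$ and the gains $q_u$, and let $x^+$ be the updated states. Mark each atom $i$ independently, with probability $q_{U_i}/\bar q$. By Jensen's inequality over the marks,
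\[
\Phi(x^+)\le\Exp f\Big(S(x)+c\,\bar q\sum_{i\text{ marked}}W_i(x_v-x_{U_i})\Big).
\]
The marked atoms form a Poisson process, independent of the unmarked ones, with $\lambda_u=q_u/(\gamma\bar q)$. By~\eqref{eq:gamma}, $9\bar q\Lambda\le9qd/\gamma\le1-\bar q$. We apply Lemma~\ref{lem:merge} with $y=x_v$, conditionally on the unmarked atoms, and then Mecke's formula:
\begin{align*}
\Phi(x^+)-\Phi(x)&\le\bar q\,\Exp\sum_{i\text{ marked}}\Big[f\big(S(x)+cW_i(x_v-x_{U_i})\big)-f(S(x))\Big]\\
&=\frac1\gamma\sum_uq_u(\phi_v-\phi_u),
\end{align*}
where $\phi_u=\sum_j\nu_j\,\Exp f(S(x)+cjx_u)$. The vector $\phi$ depends on $x$, but not on the sender or on the gains. For $x=x(t)$ it is thus $\F_t$-measurable, and the right side has zero conditional mean by~\eqref{eq:balance}.
\end{proof}

\begin{theorem}\label{th:upper}
Consider any balanced broadcast scheme with parameters $(q,d)$, for instance the BGA on a balanced graph. Let $\gamma$ satisfy~\eqref{eq:gamma}. For all data and all $t\le\infty$,
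\[
\xave(t)\preceq\frac1N\sum_v\zeta_vx_v(0)\qquad\text{and}\qquad\xave(t)-\xave(0)\preceq Z .
\]
\end{theorem}
\begin{proof}
Let $f$ be Lipschitz and convex. By Jensen's inequality and Proposition~\ref{prop:super},
\[
\Exp f(\xave(t))\le\Exp\Phi(x(t))\le\Phi(x(0)).
\]
Bounded convergence extends this to $t=\infty$. The sum $S(x(0))$ has a Poisson number of terms with mean $n$, and their nodes $U_i$ are independent and uniform. Condition on these, and replace the variables $\frac78W_i$ by $\xi_i$, one at a time. By Lemma~\ref{lem:nu}, each replacement can only increase the expectation of $f$. This proves the first claim. The second is the first one applied to the process $x_v(t)-\xave(0)$, which obeys the same recursion.
\end{proof}

Inequalities for independent sums can now be transferred to gossip. The proof of the first corollary is the usual multiplier argument, as in~\cite[Chapter~10]{LT}.

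\begin{corollary}\label{cor:norm}
Let $\|\cdot\|$ be any norm on $\R^k$. Suppose that $\Exp\|Y_{V_1}+\dots+Y_{V_j}\|^2\le\sigma^2j$ for all $j\ge1$. Then every balanced broadcast scheme satisfies
\[
\Exp\Big[\sup_t\|\xave(t)-\xave(0)\|^2\Big]\le\frac{16\sigma^2}n=\frac{144\,q}{1-\bar q}\,\frac dN\,\sigma^2 .
\]
\end{corollary}
\begin{proof}
Write $Z=n^{-1}\int_0^\infty\sum_{j\le K}\one_{\xi_j>s}Y_{V_j}\,ds$. The inner sum has a Poisson number of terms with mean $ne^{-s}$, so its mean square norm is at most $\sigma^2ne^{-s}$. Minkowski's inequality gives $\Exp\|Z\|^2\le4\sigma^2/n$. We conclude by Theorem~\ref{th:upper} and Doob's inequality.
\end{proof}

\begin{corollary}\label{cor:matrix}
Let the data be real symmetric $m\times m$ matrices, and let $\|\cdot\|$ be the operator norm. Suppose that $\|Y_v\|\le b$ for all $v$, and that $\|N^{-1}\sum_vY_v^2\|\le\sigma^2$ with $\sigma>0$. Then every balanced broadcast scheme satisfies, for all $z>0$,
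\[
\Pr\Big[\sup_t\|\xave(t)-\xave(0)\|>z\Big]\le2m\exp\Big(-\frac{nz^2}{4\sigma^2+2bz}\Big).
\]
\end{corollary}
\begin{proof}
Take $s>0$ with $sb<n$, and let $M=\Exp e^{s\xi_1Y_{V_1}/n}=\Exp(I-sY_{V_1}/n)^{-1}$. Since $\Exp Y_{V_1}=0$, the eigenvalues of $n(M-I)$ are at most $s^2\sigma^2/(n-sb)$.

For independent symmetric matrices, $\Exp\tr e^{\sum X_j}\le\tr e^{\sum\log\Exp e^{X_j}}$ by~\cite[Lemma~3.4]{Tro}. Applying this given $K$, we get
\[
\Exp\tr e^{sZ}\le\Exp\tr M^K=\tr e^{n(M-I)}\le m\,e^{s^2\sigma^2/(n-sb)} .
\]
The function $X\mapsto\tr e^{sX}$ is convex. By Theorem~\ref{th:upper} and Doob's inequality, the largest eigenvalue of $\xave(t)-\xave(0)$ ever exceeds $z$ with probability at most $e^{-sz}\Exp\tr e^{sZ}$. Choose $s=nz/(2\sigma^2+bz)$, and repeat the argument for the opposite data.
\end{proof}

\begin{remark}
In Corollary~\ref{cor:norm}, $\sigma^2/N$ bounds the mean square error of a centralized average of $N$ independent samples. By Markov's inequality, the squared gossip error ever exceeds this level with probability at most $16\gamma$. A small enough value of $qd$ therefore gives centralized accuracy with any prescribed confidence, in every norm and on every balanced graph. For scalar data on symmetric graphs, \cite{FF} obtains this when $qd^2/\lambda_1$ is small.
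\end{remark}

\subsection{The order of two broadcasts as a source of noise}
In this section we consider the BGA on a connected symmetric graph, with Laplacian $L$. A broadcast by $v$ changes $\xave$ by $\frac qN(Lx)_v$, which may vanish even where $x$ is far from constant. A lower bound must therefore look beyond single steps. We use the randomness in the \emph{order} of two adjacent broadcasts.

Let $P_v$ be the update matrix of a broadcast by $v$. It acts on row vectors $\eta\in\R^\V$ by
\[
\eta P_v=\eta+q\,\eta B_v,\qquad \eta B_v=\sum_{u\in\neigh_v}\eta_u(\uv_v-\uv_u).
\]
Note that $\sum_v(P_v-I)=-qL$. For each edge $\alpha=\{u,v\}$, fix an orientation and put $b_\alpha=\uv_u-\uv_v$, so that $\eta L=\sum_\alpha\langle\eta,b_\alpha\rangle b_\alpha$. For $A\subset\V$, write $\eta(A)=\sum_{w\in A}\eta_w$.

If $u$ and $v$ are adjacent, then
\[
\eta B_uB_v=\eta(\neigh_u)(\uv_v-\uv_u)-\sum_{w\in\neigh_u\cap\neigh_v}\eta_w(\uv_v-\uv_w).
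\]
Subtracting the same formula with $u$ and $v$ exchanged, we find
\begin{equation}\label{eq:comm}
\eta(P_uP_v-P_vP_u)=q^2\,\eta(\neigh_u\cup\neigh_v)\,(\uv_v-\uv_u).
\end{equation}
Thus the order of the two broadcasts only matters through a transfer along their edge. Set
\[
\tau=\frac1{6d^2},\qquad a=\frac{q^2}{204\,d^4}.
\]
Give each node an independent Poisson clock of rate $1$. Let $Q$ be the product of the matrices $P_v$ over all rings in $[0,\tau]$, in order of time. Then $\Exp Q=e^{-q\tau L}$. Finally, let $\Theta=\sum_\alpha\theta_\alpha b_\alpha$, where the $\theta_\alpha$ are independent uniform signs, one for each edge.

\begin{lemma}\label{lem:noise}
If $\eta$ is deterministic and $\eta_w\ge\frac12$ for all $w$, then
\[
\eta e^{-q\tau L}+2a\Theta\preceq\eta Q .
\]
\end{lemma}
\begin{proof}
Call an edge $\alpha=\{u,v\}$ \emph{active} if $u$ and $v$ each ring exactly once, and no other node within distance $2$ of $\{u,v\}$ rings. At most $2d^2$ nodes are involved, so this event has probability
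\[
p_\alpha\ge\tau^2e^{-2d^2\tau}\ge\frac1{51d^4}.
\]
Let $A_\alpha=\neigh_u\cup\neigh_v$, a set which contains $u$ and $v$. The matrix $P_w-I$ is supported on the rows and columns in $\neigh_w\cup\{w\}$. Hence the sets $A_\alpha$ of the active edges are disjoint, and $Q$ is block diagonal with respect to these sets and the rest of $\V$. Its block on $A_\alpha$ is that of $P_uP_v$ or that of $P_vP_u$.

Let $\omega$ record all rings, except that for each active edge it forgets which of the two times belongs to which endpoint. Activity depends only on the numbers of rings. So, given $\omega$, the orders on the active edges are independent and uniform. Encode them by signs $\theta_\alpha$, and attach auxiliary independent signs to the other edges. The whole family $(\theta_\alpha)$ is then independent of $\omega$. By~\eqref{eq:comm},
\[
\eta Q=\eta\,\Exp[Q\,|\,\omega]+\sum_{\alpha\text{ active}}\tfrac12q^2\eta(A_\alpha)\,\theta_\alpha b_\alpha .
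\]
Each coefficient $\frac12q^2\eta(A_\alpha)$ is at least $\frac12q^2\ge2a/p_\alpha$. By (C), applied given $\omega$, lowering these coefficients to $2a/p_\alpha$ lowers the vector in the convex order. Averaging over $\omega$ with the signs fixed lowers it again, and yields $\eta e^{-q\tau L}+2a\Theta$.
\end{proof}

The next lemma shows that this noise compensates the smoothing by $e^{-q\tau L}$. Let $(\eps_v)$ be independent uniform signs, independent of $\Theta$. Let $U$ be the row vector with entries $U_v=\eps_v-N^{-1}\sum_w\eps_w$.

\begin{lemma}\label{lem:heat}
If $0\le s\le1/(6d)$, then $aU\preceq(aU+2a\Theta)e^{-sL}$.
\end{lemma}
\begin{proof}
All the vectors involved are bounded, so it suffices to test a smooth convex function $g$. For $t\in[0,s]$, put
\[
r=r(t)=a(2-6dt)\in[a,2a],\qquad R=aU+r\Theta,\qquad F(t)=\Exp g\big(Re^{-(s-t)L}\big).
\]
By (C), $F(s)\ge\Exp g(aU)$. We shall prove that $F'\le0$, which gives $F(0)\ge\Exp g(aU)$, as required.

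Fix $t$, and let $h(\eta)=g(\eta e^{-(s-t)L})$, which is convex. Put $D_\alpha=\langle\nabla h(R),b_\alpha\rangle$ and $M_\alpha=\Exp[\theta_\alpha D_\alpha]$. When all the other signs are fixed, $D_\alpha$ is nondecreasing in $\theta_\alpha$. In particular $M_\alpha\ge0$. Differentiating, we obtain
\begin{equation}\label{eq:Fprime}
F'(t)=a\sum_\alpha\Exp\big[\langle U,b_\alpha\rangle D_\alpha\big]
+r\sum_{\alpha,\beta}\langle b_\alpha,b_\beta\rangle\,\Exp[\theta_\beta D_\alpha]-6da\sum_\alpha M_\alpha .
\end{equation}

Consider the first sum, with $b_\alpha=\uv_u-\uv_v$, so that $\langle U,b_\alpha\rangle=\eps_u-\eps_v$. Condition on the event $\eps_u\ne\eps_v$ and on all signs other than $\eps_u,\eps_v,\theta_\alpha$. Then $R$ is a fixed vector plus $(a\eps_u+r\theta_\alpha)b_\alpha$. Hence $D_\alpha=\psi(a\eps_u+r\theta_\alpha)$ for some nondecreasing function $\psi$. Since $r\ge a$, the conditional mean of $(\theta_\alpha-\eps_u)D_\alpha$ is
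\[
\tfrac12\big[\psi(r-a)-\psi(a-r)\big]\ge0 .
\]
On the event $\eps_u=\eps_v$, we have $\langle U,b_\alpha\rangle=0$, while $\theta_\alpha D_\alpha$ has nonnegative conditional mean. Therefore $\Exp[\langle U,b_\alpha\rangle D_\alpha]\le2M_\alpha$.

In the second sum, the diagonal terms are $2M_\alpha$, and disjoint edges contribute nothing. Let $\alpha\ne\beta$ share a node, so that $\kappa=\langle b_\alpha,b_\beta\rangle=\pm1$. Replacing $(\theta_\alpha,\theta_\beta)$ by $(\kappa\theta_\beta,\kappa\theta_\alpha)$ turns $R$ into a vector $\tilde R$ with the same law. By convexity,
\[
0=\Exp h(\tilde R)-\Exp h(R)\ge r\,\Exp\big[(\kappa\theta_\beta-\theta_\alpha)D_\alpha+(\kappa\theta_\alpha-\theta_\beta)D_\beta\big].
\]
So the pairs $(\alpha,\beta)$ and $(\beta,\alpha)$ together contribute at most $M_\alpha+M_\beta$. Each edge meets at most $2(d-1)$ others, so the second sum is at most $2d\sum_\alpha M_\alpha$.

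Substituting in~\eqref{eq:Fprime} gives $F'(t)\le(2a+2dr-6da)\sum_\alpha M_\alpha\le0$.
\end{proof}

\begin{theorem}\label{th:lower}
For the BGA on any connected symmetric graph, and for all data,
\[
\frac{q^2}{204\,d^4}\cdot\frac1N\sum_v\eps_vY_v\ \preceq\ x^*-\xave(0).
\]
\end{theorem}
\begin{proof}
Let $\eta=\one+aU+2a\Theta$, where $\one$ is the row vector of ones. Its entries sum to $N$, and each is at least $1-2a-2ad\ge\frac12$. Let $\Theta'$ be an independent copy of $\Theta$, and let $Q$ be independent of $\eta$. We use Lemma~\ref{lem:heat} with $s=q\tau$, and then Lemma~\ref{lem:noise} conditionally on $\eta$:
\[
\one+aU+2a\Theta'\ \preceq\ \eta e^{-q\tau L}+2a\Theta'\ \preceq\ \eta Q .
\]
The left side has the law of $\eta$, so $\eta\preceq\eta Q$. For independent copies $Q_1,Q_2,\dots$ of $Q$, (C) and induction give
\[
\one+aU\preceq\eta\preceq\eta Q_1\cdots Q_j\qquad\text{for all }j .
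\]
Now apply the linear map $\eta\mapsto N^{-1}\sum_v\eta_vx_v(0)$. The left side becomes $\xave(0)+aN^{-1}\sum_v\eps_vY_v$.

The matrix $Q_1\cdots Q_j$ is a product of $T_j$ i.i.d.\ broadcast matrices, where $T_j$ is an independent Poisson variable with mean $jN\tau$. So the right side has the law of $N^{-1}\sum_v\eta_vx_v(T_j)$, with $\eta$, $T_j$ and the BGA independent. These variables are uniformly bounded, and they converge in probability to $x^*$ because $\sum_v\eta_v=N$. Letting $j\to\infty$ completes the proof.
\end{proof}

Theorems~\ref{th:upper} and~\ref{th:lower} together prove~\eqref{eq:main}. To compare the two sides, recall that a norm has \emph{cotype} $p<\infty$ with constant $C_0$ if $(\sum_i\|y_i\|^p)^{1/p}\le C_0\,\Exp\|\sum_i\eps_iy_i\|$ for all finite families $(y_i)$. The $\ell^r$ and Schatten $r$-norms with $1\le r<\infty$ have cotype $\max\{r,2\}$, with constants independent of the dimension.

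\begin{corollary}\label{cor:twosided}
Consider the BGA on a connected symmetric graph, with any data and any norm. Let $\rho=\Exp\|N^{-1}\sum_v\eps_vY_v\|$. Then
\[
\frac{q^2}{204\,d^4}\,\rho\le\Exp\|x^*-\xave(0)\|\le4(1+\gamma\log N)\,\rho .
\]
If the norm has cotype $p<\infty$ with constant $C_0$, the last factor can be replaced by a constant which depends only on $q,d,p,C_0$.
\end{corollary}
\begin{proof}
The lower bound is Theorem~\ref{th:lower}. Since $\sum_vY_v=0$, we have $Z=N^{-1}\sum_v(\zeta_v-1)Y_v$. Symmetrization gives $\Exp\|Z\|\le2\,\Exp\|N^{-1}\sum_v\eps_v\zeta_vY_v\|$, which by (C) is at most $2\rho\,\Exp\max_v\zeta_v$. From $\Exp e^{\zeta_v/(2\gamma)}=e^{1/\gamma}$ we get $\Exp\max_v\zeta_v\le2+2\gamma\log N$. This proves the upper bound.

Under the cotype assumption, we use instead the inequality of Maurey and Pisier~\cite[Proposition~9.14]{LT}. For i.i.d.\ multipliers $\zeta_v\ge0$, it gives
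\[
\Exp\Big\|\sum_v\eps_v\zeta_vY_v\Big\|\le C(p,C_0)\,\big(\Exp\zeta_v^{p+1}\big)^{1/(p+1)}\,\Exp\Big\|\sum_v\eps_vY_v\Big\| .
\]
The law of $\zeta_v$ depends only on $q$ and $d$.
\end{proof}

\subsection{Independent data}\label{sec:iid}
The constant in Theorem~\ref{th:lower} deteriorates as $d$ grows. When the data are a statistical sample, this loss can be avoided. Let $X_1,X_2,\dots$ be i.i.d.\ integrable vectors with mean $\mu$, independent of the senders and of the poll. Number the nodes, and let $x_v(0)=X_v$.

\begin{theorem}\label{th:iid}
Consider the BGA on a strongly connected graph whose in-degrees and out-degrees all equal $d$. Let $T=\lceil N/(4d)\rceil$, $\gamma=\max\{1,9qd/(1-\bar q)\}$ and $n=N/\gamma$. Then
\[
\frac q8\cdot\frac1T\sum_{j=1}^T(X_j-\mu)\ \preceq\ x^*-\mu\ \preceq\ \frac2n\sum_{j=1}^K\xi_j(X_j-\mu).
\]
The lower bound also holds for $x^*-\xave(0)$.
\end{theorem}
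\begin{proof}
We may assume that $\mu=0$. By Theorem~\ref{th:upper}, applied given the data, $x^*\preceq N^{-1}\sum_v\zeta_vX_v$. Here $\zeta_v/\gamma$ is a sum of $K_v$ exponentials, where $K_v$ is Poisson with mean $1/\gamma\le1$.

Given $K_v\ge1$, the variable $K_v$ is stochastically smaller than a geometric variable with law $(2^{-j})_{j\ge1}$. A sum of that many exponentials is exponential with mean $2$. So $\zeta_v$ is stochastically smaller than $2\gamma\one_{K_v\ge1}$ times an independent exponential of mean $1$. At most $K$ nodes have $K_v\ge1$, and the upper bound follows from (C).

For the lower bound, the martingale property allows us to replace $x^*$ by $\xave(T)=\sum_vw_vX_v$, where $w$ depends only on the first $T$ senders. Consider a step $t<T$ and a node $u\in\neigh_{v(t)}$. Call $(t,u)$ \emph{good} if, during the first $T$ steps, $v(t)$ receives no message and $u$ receives no other message. Given $v(t)$ and $u$, this has probability at least $1-2d(T-1)/N\ge\frac12$.

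Let $B$ be the set of senders which receive nothing in these steps, so that $|B|\le T$. A node $v\in B$ keeps its datum. Each good pair with sender $v$ gives a distinct node $u$ with $x_u(T)=(1-q)X_u+qX_v$. Hence $w_v-1/N$ is at least $q/N$ times the number of such pairs.

Put $c_v=w_v$ or $c_v=w_v-1/N$, according to which claim is being proved. In both cases $\Sigma=\sum_{v\in B}c_v$ is nonnegative, and $\Exp\Sigma\ge qTd/(2N)\ge q/8$.

Now condition on the senders. By (C), we can delete from $\sum_vc_vX_v$ the terms outside $B$. We then pad the sum with zero coefficients to $T$ terms, and average over permutations of the coefficients. This gives
\[
\frac\Sigma T\sum_{j=1}^TX_j\preceq\sum_vc_vX_v .
\]
Finally, $\Sigma$ is independent of the data, so Jensen's inequality and (C) allow us to replace it by $q/8$.
\end{proof}

\section{Examples}\label{sec:examples}
Throughout this section, $q\in(0,1)$ is fixed.
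\begin{itemize}
\item {\bf Rings, lattices and expanders.}\\
These graphs are symmetric and have bounded degree, while their spectral gaps range from $\Theta(N^{-2})$ to $\Theta(1)$. By Corollary~\ref{cor:twosided}, any given data produce the same mean error on all of them, up to constants, in every $\ell^r$ or Schatten norm with $r<\infty$. This remains true however the data are assigned to the nodes.

\item {\bf Hypercubes and complete graphs.}\\
The poll in Theorem~\ref{th:upper} has size $\Theta(N/\log N)$ on hypercubes and $\Theta(1)$ on complete graphs. For i.i.d.\ data, Theorem~\ref{th:iid} gives a lower bound by a poll of the same order of size.

\item {\bf Unreliable and changing networks.}\\
Condition~\eqref{eq:balance} holds on a symmetric graph if each link delivers a message with the same probability in both directions, given the past and the sender. The losses of one broadcast may be correlated in any way. The condition also holds if, before each sender is drawn, an adversary who sees the states picks a new balanced graph of maximum degree at most $d$. Theorem~\ref{th:upper} and Corollaries~\ref{cor:norm} and~\ref{cor:matrix} apply in both cases.

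\item {\bf Distribution functions.}\\
Let node $v$ hold a number $a_v$, and let $x_v(0)$ be the function $z\mapsto\one_{a_v\le z}$, evaluated on any finite grid. Then $\xave(0)$ is the empirical distribution function. For $j$ independent samples, the uniform error of their distribution function exceeds $z$ with probability at most $2e^{-2jz^2}$~\cite{Mas}. So Corollary~\ref{cor:norm} holds with $\sigma=1$. On every balanced graph,
\[
\Exp\sup_t\|\xave(t)-\xave(0)\|_\infty^2\le16/n,
\]
whatever the number of grid points.

\item {\bf Directed rings of groups.}\\
This example shows that the weights $\xi_j$ cannot be dropped from Theorem~\ref{th:upper}. Arrange $N=md$ nodes in groups $0,\dots,m-1$ of size $d$, with $m\ge2$. Let each node broadcast to the whole next group, modulo $m$. Start from $1$ on group $0$ and from $0$ elsewhere. The nodes of group $j$ always share a common state $z_j$.

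Fix an integer $2\le p\le m$. With probability at least $e^{-p}$, none of the first $p(m-1)$ senders belongs to group $m-1$. Given this event, $1=z_0\ge\dots\ge z_{m-1}$ during these steps, and the mean increment of $\xave$ is
\[
\frac{q(1-z_{m-1})}{m(m-1)}\ge\frac{q(1-\xave)}{m(m-1)} .
\]
The conditional mean of $x^*-\xave(0)$ is therefore at least $(1-\frac1m)(1-e^{-qp/m})\ge qp/(4m)$, and so
\[
\big(\Exp|x^*-\xave(0)|^p\big)^{1/p}\ge\frac{qp}{4em}.
\]
For an unweighted poll of size $\Theta(m)$, binomial moments give $O(p/(m\log p))$ for the same quantity. Taking $p=m\to\infty$, we see that no constant multiple of the error of such a poll dominates the gossip error.
\end{itemize}

\section{Conclusion}
We have shown that, on every balanced graph and for fixed $q$, the error of broadcast gossip is dominated in the convex order by that of a weighted poll of mean size $\Theta(N/d)$. On connected symmetric graphs of bounded degree, the error also dominates a constant multiple of the average of the centered data with random signs.

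Two questions remain. For arbitrary data, our lower bound needs a symmetric graph and its constant is far from sharp in $d$. We do not know whether a lower bound by a poll of size $\Theta(N/d)$ holds for all data on all connected regular graphs. Moreover, Lemma~\ref{lem:merge} uses the fact that all receivers move towards the same state, so algorithms with several simultaneous senders are not covered.

\end{document}
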